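\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,mathrsfs}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\s}{\bm{s}}
\newcommand{\ub}{\bm{u}}
\newcommand{\vb}{\bm{v}}
\newcommand{\wb}{\bm{w}}
\newcommand{\mub}{\bm{\mu}}
\newcommand{\zb}{\bm{\zeta}}
\newcommand{\no}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\title{Blackbox and subspace methods for stochastic optimization beyond second order: evaluation complexity in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

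\begin{document}
\maketitle

\noindent{\bf Abstract:}
Random subspace methods such as the stochastic direct-search algorithm StoDARS avoid building a model in all $n$ variables. Second-order optimality is known not to need a full quadratic model: a number of exact function values nearly linear in $n$ suffices. This work shows that such savings end at order two. Let $q\ge3$, let the objective have an $L$-Lipschitz $q$th derivative and initial gap at most $\Delta$, and test $q$th-order criticality with tolerance $\epsilon$ on the radius $\epsilon/L$. Put $\eta=\epsilon^{q+1}/L^q$ and $T=\Delta/\eta$. For unconstrained problems with $T$ above a constant and $n$ at least $T$ times a logarithmic factor, the randomized complexity is $\Theta(Tn^q)$ exact values and $\Theta(Tn^{q-i})$ evaluations of the derivatives up to order $i\le q$. With noise of variance $\sigma^2$ it is $Tn^q(1+n\sigma^2/\eta^2)$ samples, up to constants and a factor $\log T$ in the first term. A method given the entire restriction of the objective to $p$-dimensional subspaces of its choice needs $\Theta(T(n/p)^q)$ subspaces, for $p$ up to order $n/(T\log n)$. For even $q$ the lower bounds persist when the method may choose any smaller radius. For odd $q$ we prove weaker, still polynomial, bounds in that case.

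\medskip
\noindent{\bf Mathematics Subject Classification} 90C15 $\cdot$ 90C26 $\cdot$ 90C56 $\cdot$ 90C60

\section{Introduction}
In derivative-free optimization the cost of a method is the number of times it runs a black box, and this number grows with the dimension. Random subspace methods respond by letting each iteration examine only a few directions. They exist in direct-search~\cite{RR} and model-based~\cite{CR1} forms, and both forms have been adapted to noisy objectives~\cite{DW,STARS}.

The problem considered here is
\begin{equation}\label{prob}
\min_{\x\in\X}f(\x),
\end{equation}
where $\X\subseteq\R^n$ is a known closed set containing the starting point $\bm0$, the function $f:\R^n\to\R$ is smooth and nonconvex, and a run of the black box returns an unbiased estimate of $f(\x)$. Our interest is in large $n$.

Dzahini and Wild~\cite{DW} introduced StoDARS for~\eqref{prob}. It polls in Haar-distributed subspaces whose dimension $p$ does not depend on $n$, and they study its convergence at orders zero, one, and two. Cartis and Roberts~\cite{CR2} later gave second-order complexity bounds for a model-based subspace method, under a low-rank or low-accuracy condition. For unconstrained problems with Lipschitz gradient and Hessian, second order is in fact hardly more expensive in $n$ than first order. At fixed accuracy a polylogarithmic number of gradients suffices~\cite{Jin}, and so do about $n$ exact values~\cite{LOS,VFP} or about $n/p$ subspaces, although the Hessian has order $n^2$ entries.

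Second-order conditions do not exclude degenerate saddle points. Methods that reach higher orders were given by Anandkumar and Ge~\cite{AG}, by Cartis, Gould, and Toint~\cite{CGT1,CGT2,CGT3}, and, with randomly perturbed derivatives, by Bellavia et al.~\cite{BGMT}. All of them form the derivative tensors. The sharpness results in~\cite{CGT2,CGT3} concern the accuracy and count a whole tensor as one evaluation. NP-hardness results~\cite{AG,MK} concern arithmetic and do not bound the number of evaluations. This leaves the question suggested by the sequence of orders in~\cite{DW}: can subspaces, or any other device, reach order $q\ge3$ for less than the price of a full model?

We show that they cannot, in the following sense. Test criticality of order $q\ge 3$ with tolerance $\epsilon$ on the radius $\epsilon/L$, on which the Taylor polynomial is accurate to the level being tested. Let $\eta$ and $T$ be as in the abstract. If $T$ exceeds a constant and $n$ exceeds $T$ by a logarithmic factor, every randomized algorithm needs, on some unconstrained problem, order
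\[
Tn^q\bigl(1+n\sigma^2/\eta^2\bigr)\ \text{ noisy values},\qquad Tn^{q-i}\ \text{ evaluations of the derivatives up to order $i\le q$}.
\]
If $n$ exceeds $Tp$ by such a factor, it needs order $T(n/p)^q$ subspaces of dimension $p$. This holds even when the subspaces are chosen adaptively and $f$ is revealed completely on each of them (Theorem~\ref{thm:lower}). A method that rebuilds the full Taylor model at every step attains these bounds on any closed $\X$, apart from a factor $\log T$ when the noise is positive but very small (Theorem~\ref{thm:upper}). At fixed accuracy, third order thus costs $\Theta(n^4)$ noisy values, $\Theta(n^3)$ exact values, $\Theta(n^2)$ gradients, or $\Theta(n)$ Hessians. To our knowledge, the dependence on the dimension had not been determined for any order above two.

The definitions in~\cite{CGT3} let the algorithm select the radius. For even $q$ our lower bounds hold for every radius up to $\epsilon/L$. For odd $q$ they are tight when the radius is at least a fixed fraction of $\epsilon/L$. Without that restriction we still exclude any method that is linear in $n$ with values, or dimension-free with derivatives of order below $q$ (Theorem~\ref{thm:odd}).

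The proof hides a descent direction in a spiked Gaussian tensor, the model of Richard and Montanari~\cite{RM}. A spike alone forces about $n^q$ noisy samples, as is known from bandit problems~\cite{Huang,Raj}, but about $n$ exact values reveal it. The Gaussian part is what makes exact evaluations expensive and adds a factor $n$ under noise. Spiked models were used for adaptive query bounds by Simchowitz, El Alaoui, and Recht~\cite{SER}, who also work with truncated likelihoods, and by Kacham and Woodruff~\cite{KW}, who trade rounds against measurements. The recent preprint~\cite{TPCA} counts vector contractions of an order-three tensor when the signal-to-noise ratio grows with the dimension. We need a constant ratio, every order, and noisy measurements, and we prove the required statement in Lemma~\ref{lem:spike}. It weighs the overlap of two posterior samples against its prior probability, an idea taken from the Franz--Parisi criterion~\cite{FP}. Order $T$ such tensors are then linked by a randomly rotated chain in the manner of Carmon et al.~\cite{CDHS}, with gates modeled on those of Arjevani et al.~\cite{Arj}.

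Section~\ref{sec:setting} defines the criticality measure and the oracles. Section~\ref{sec:spike} treats a single tensor, and Section~\ref{sec:chain} builds the chain. The lower and upper bounds are proved in Sections~\ref{sec:lower} and~\ref{sec:upper}, and Section~\ref{sec:disc} lists what remains open. Two technical proofs are in the appendices.

\subsubsection*{Notation}
Vectors and tensors are in boldface. The symbol $\no{\cdot}$ denotes the Euclidean norm of a vector and the operator norm of a multilinear map, while $\no{\cdot}_F$ and $\ip{\cdot}{\cdot}$ are the Frobenius norm and scalar product. For a random variable, $\no{X}_k:=(\E|X|^k)^{1/k}$ and $X_+:=\max\{X,0\}$. The orthogonal projection onto a subspace $\cE$ is $\Pi_{\cE}$. The letters $c$ and $C$ stand for small and large positive constants that may change between occurrences. They depend only on $q$ and, in a bound on a derivative, on the order of that derivative.

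\section{High-order criticality and blackbox oracles}\label{sec:setting}
This section states what an algorithm has to return and what it may ask.

\subsection{Criticality measure}
Let $\mathcal F$ be the class of $q$ times differentiable functions $f:\R^n\to\R$ such that $\nabla^qf$ is $L$-Lipschitz and $f(\bm0)-\inf f\le\Delta$. The Taylor polynomial $P_f(\x,\cdot)$ of degree $q$ at $\x$ satisfies
\begin{equation}\label{taylor}
|f(\x+\s)-P_f(\x,\s)|\le L\no{\s}^{q+1}/(q+1)!.
\end{equation}

\begin{definition}[Following~\cite{CGT1,CGT3}]
A point $\x\in\X$ is \emph{$(\epsilon,\delta)$-critical} of order $q$ if
\[
\phi_f^\delta(\x):=f(\x)-\min\{P_f(\x,\s):\no{\s}\le\delta,\ \x+\s\in\X\}\le\epsilon\delta^q.
\]
\end{definition}
A strong approximate minimizer in the sense of~\cite{CGT3} satisfies this inequality and further ones at the lower orders. Throughout,
\[
r:=\epsilon/L,\qquad \eta:=\epsilon r^q,\qquad T:=\Delta/\eta .
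\]
We consider radii $\delta\le r$, for which the error in~\eqref{taylor} is below the tolerance $\epsilon\delta^q$. Every local minimizer is $(\epsilon,\delta)$-critical for small $\delta$. The case $\delta=r$ has a direct-search meaning. By~\eqref{taylor}, up to a factor two in $\eta$, it says that no feasible trial point within distance $r$ achieves the sufficient decrease $\eta=Lr^{q+1}$.

\subsection{Oracles}
We use three oracles, and attach a number $\cN$ to each.
\begin{itemize}
\item $\mathsf V_\sigma$ returns $f(\x)$ plus freshly drawn noise with mean zero and variance at most $\sigma^2$. Here $\cN:=n^q(1+n\sigma^2/\eta^2)$. In the lower bounds the noise is $N(0,\sigma^2)$.
\item $\mathsf D_i$ returns $f(\x),\nabla f(\x),\dots,\nabla^if(\x)$ exactly. For $0\le i\le q$, $\cN:=n^{q-i}$.
\item $\mathsf S_p$, with $1\le p\le n$, takes an affine subspace of dimension at most $p$ and returns the restriction of $f$ to it. Here $\cN:=(n/p)^q$.
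\end{itemize}
By convention $p=1$ for the first two oracles and $\sigma=0$ for the last two. One call to $\mathsf S_p$ gives the exact value of $f$ at every point that an iteration of StoDARS could poll. An algorithm is any measurable, randomized, adaptive procedure with a fixed bound on its number of calls. It knows all the parameters above, and it may query any part of $\R^n$.

\section{Adaptive measurements of a spiked tensor}\label{sec:spike}
The goal of this section is to show that, for $q\ge3$, locating a spike takes a number of measurements proportional to the number of entries of the tensor. The case $q=2$ is needed only for Theorem~\ref{thm:odd}.

Let $q\ge2$, $\alpha\ge1$, and $\lambda:=\alpha\sqrt d$. Let $\vb$ have the uniform law $\pi$ on $\{\pm d^{-1/2}\}^d$, let $\bm W\in(\R^d)^{\otimes q}$ be an independent tensor with i.i.d.\ $N(0,1)$ entries, and put
\begin{equation}\label{spike}
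\bm Y:=\lambda\vb^{\otimes q}+\bm W .
\end{equation}
A \emph{strategy} with noise level $\varsigma\ge0$ adaptively chooses tensors $\bm A_1,\dots,\bm A_N$ with $\no{\bm A_l}_F\le1$ and observes $o_l:=\ip{\bm A_l}{\bm Y}+\varsigma\xi_l$, where the $\xi_l$ are independent $N(0,1)$ variables. Its \emph{cost} is $N/(1+\varsigma^2)$. For a sufficiently small constant $c_0$, define
\begin{equation}\label{budget}
B:=c_0\,\alpha^{-2q-12}d^q\quad\text{if }q\ge3,\qquad B:=c_0\,\alpha^{-2}d\quad\text{if }q=2 .
\end{equation}

\begin{lemma}\label{lem:spike}
Suppose a strategy of cost at most $B$ outputs $M$ linear subspaces of $\R^d$ of dimension at most $p$, where $d\ge C\alpha^2p\log(2M)$. With probability at least $9/10$, each of these subspaces $\cE$ satisfies $\no{\Pi_\cE\vb}<1/16$.
\end{lemma}

\begin{proof}
By conditioning on its internal randomness, we may take the strategy to be deterministic. Write $\bm S(\vb):=\lambda\vb^{\otimes q}$. When $q=2$, subtract the known matrix $\lambda\bm I/d$ from both $\bm Y$ and $\bm S(\vb)$.

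{\bf Part 1} {\it (Whitening).} Regard tensors as vectors. Starting from $\bm C_0=\bm I$ and $\hat{\bm Y}_0=\bm0$, define
\begin{gather*}
\nu_l:=(\ip{\bm A_l}{\bm C_{l-1}\bm A_l}+\varsigma^2)^{1/2},\qquad \bm E_l:=\bm C_{l-1}\bm A_l/\nu_l,\qquad \zeta_l:=(o_l-\ip{\bm A_l}{\hat{\bm Y}_{l-1}})/\nu_l,\\
\bm C_l:=\bm C_{l-1}-\bm E_l\bm E_l^\top,\qquad \hat{\bm Y}_l:=\hat{\bm Y}_{l-1}+\zeta_l\bm E_l .
\end{gather*}
If $\nu_l=0$, the observation is determined by the past, and we take $\bm E_l=\bm0$ and an independent $\zeta_l\sim N(0,1)$. Gaussian conditioning shows by induction that, given $\vb$ and the first $l$ observations, $\bm Y\sim N(\bm C_l\bm S(\vb)+\hat{\bm Y}_l,\bm C_l)$. Hence, given $\vb$ and the past,
\[
\zeta_l\sim N(\mu_l(\vb),1),\qquad \mu_l(\vb):=\ip{\bm E_l}{\bm S(\vb)} .
\]
Each $\bm E_l$ is a function of $\zeta_1,\dots,\zeta_{l-1}$, and the output is a function of $\zb=(\zeta_l)_{l\le N}$. Since $\bm0\preceq\bm C_l\preceq\bm I$, we have $\no{\bm E_l}_F^2\le1/(1+\varsigma^2)$. Thus $\bm P:=\sum_l\bm E_l\bm E_l^\top=\bm I-\bm C_N$ satisfies
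\begin{equation}\label{bessel}
\bm P\preceq\bm I,\qquad \no{\bm P}_F^2\le\operatorname{tr}\bm P\le B .
\end{equation}

{\bf Part 2} {\it (A stopped model).} Let $\tau:=2^{-11}\alpha^{-4}d$ if $q\ge3$ and $\tau:=1$ if $q=2$. Put $\bar\mu_l(\vb):=\mu_l(\vb)$ if $\sum_{k\le l}\mu_k(\vb)^2\le\tau$, and $\bar\mu_l(\vb):=0$ otherwise. In the \emph{stopped model}, $\vb\sim\pi$ and $\zeta_l\sim N(\bar\mu_l(\vb),1)$ given $\vb$ and the past. The density of $\zb$ given $\vb$ with respect to $\Q:=N(\bm0,\bm I_N)$ is then
\[
\ell_{\vb}:=\exp\bigl(\ip{\bar\mub(\vb)}{\zb}-\no{\bar\mub(\vb)}^2/2\bigr).
\]
The original and stopped laws of $(\vb,\zb)$ have the same density on the set $\{\no{\mub(\vb)}^2\le\tau\}$. It therefore suffices to show that, in the stopped model, this set and the conclusion of the lemma each have probability at least $19/20$. From now on $\E$ refers to the stopped model.

Draw $\vb'$ from the law of $\vb$ given $\zb$, conditionally independently of $\vb$, and put
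\[
R:=\ip{\vb}{\vb'},\qquad \Gamma:=\ip{\bar\mub(\vb)}{\bar\mub(\vb')}\le\tau,\qquad X:=dR^2/4-\Gamma,\qquad Z:=\int\ell_{\vb}\,d\pi(\vb).
\]
The triple $(\vb,\vb',\zb)$ has density $\ell_{\vb}\ell_{\vb'}/Z$ with respect to $\pi\otimes\pi\otimes\Q$. For fixed $\vb,\vb'$, the function $\ell_{\vb}\ell_{\vb'}e^{-\Gamma}$ is the density associated with the predictable means $\bar\mu_l(\vb)+\bar\mu_l(\vb')$, so its $\Q$-integral is one. Consequently
\[
\E[Ze^X]=\E_{\pi\otimes\pi}\,e^{dR^2/4}\le\sqrt2,\qquad \E[1/Z]=1,
\]
where the inequality holds because $\sqrt d\,R$ is $1$-subgaussian under $\pi\otimes\pi$. The Cauchy--Schwarz inequality gives $\E e^{X/2}\le2^{1/4}$. Hence, for all integers $k\ge1$,
\begin{equation}\label{entropy}
R^2\le4(\Gamma+X_+)/d,\qquad \no{X_+}_k\le3k .
\end{equation}

{\bf Part 3} {\it (The overlap stays small).} We claim that
\begin{equation}\label{overlap}
\no{R^2}_k\le10^3\alpha^2k/d\qquad\text{for all integers }k\ge1 .
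\end{equation}
For $q=2$ this follows from~\eqref{entropy} and $\Gamma\le1$. Let $q\ge3$, and let $k$ be even. The vector $\bar\mub$ is $\mub$ with a final segment replaced by zeros. So $\Gamma$ equals $\ip{\bar\mub(\vb)}{\mub(\vb')}$ or $\ip{\mub(\vb)}{\bar\mub(\vb')}$, and $\Gamma^k$ is at most the sum of their $k$th powers. With $\bar{\bm M}:=\E[\bar\mub(\vb)^{\otimes k}\mid\zb]$ and $\bm M:=\E[\mub(\vb)^{\otimes k}\mid\zb]$, conditional independence gives
\[
\no{\bar{\bm M}}_F^2=\E[\Gamma^k\mid\zb]\le2\ip{\bar{\bm M}}{\bm M},\qquad\text{whence}\qquad\no{\bar{\bm M}}_F\le2\no{\bm M}_F .
\]
By~\eqref{bessel}, $\mub(\vb)$ is the image of $\bm S(\vb)$ under a linear contraction that depends only on $\zb$. Therefore
\[
\no{\bm M}_F^2\le\no{\E[\bm S(\vb)^{\otimes k}\mid\zb]}_F^2=\lambda^{2k}\,\E[R^{qk}\mid\zb],
\]
and we conclude that $\no{\Gamma}_k\le2\alpha^2d\,\no{R^q}_k$.

If $R^2>8\tau/d$, then~\eqref{entropy} and $\Gamma\le\tau$ give $R^2\le8X_+/d$. Otherwise $|R|\le1/(16\alpha^2)$. Since $|R|\le1$ and $q\ge3$, in both cases $|R|^q\le R^2/(16\alpha^2)+8X_+/d$. Taking norms in~\eqref{entropy} now yields
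\[
\no{R^2}_k\le8\alpha^2\no{R^q}_k+12k/d\le\tfrac12\no{R^2}_k+(192\alpha^2+12)k/d .
\]
So $\no{R^2}_k\le408\alpha^2k/d$ for even $k$, and~\eqref{overlap} follows by monotonicity in $k$.

{\bf Part 4} {\it (Conclusion).} We have $\no{\E[\vb^{\otimes2k}\mid\zb]}_F^2=\E[R^{2k}\mid\zb]$. Thus any tensor $\bm H$ that depends only on $\zb$ and has $\no{\bm H}_F\le H$ satisfies
\begin{equation}\label{test}
\E\ip{\bm H}{\vb^{\otimes2k}}\le H\,(10^3\alpha^2k/d)^{k/2}.
\end{equation}
Take $\bm H=\Pi_\cE^{\otimes k}$, $H=p^{k/2}$, and $k=\lceil\log(20M)\rceil$. Markov's inequality bounds the probability of $\no{\Pi_\cE\vb}\ge1/16$ by $(C\alpha^2pk/d)^{k/2}$. By the assumption on $d$ this is at most $e^{-k}\le1/(20M)$, and a union bound applies.

It remains to show that $\E\no{\mub(\vb)}^2\le\tau/20$. For $q\ge3$, take $\bm H=\bm P$ and $k=q$ in~\eqref{test}. This gives $\E\no{\mub(\vb)}^2/\tau\le C\alpha^{q+6}(B/d^q)^{1/2}\le1/20$. For $q=2$ and fixed $\zb$, each $\mu_l$ is a Rademacher chaos of degree two, and Bonami's inequality gives $(\E_\pi\mu_l^4)^{1/2}\le18\lambda^2\no{\bm E_l}_F^2/d^2$. Also $\E_\Q\ell_{\vb}^2\le e^\tau=e$. By the Cauchy--Schwarz and Minkowski inequalities,
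\[
\E\no{\mub(\vb)}^2=\E_{\pi\otimes\Q}\bigl[\ell_{\vb}\no{\mub(\vb)}^2\bigr]\le18\sqrt e\,\alpha^2B/d\le1/20 .\qedhere
\]
\end{proof}

\section{Hard objective functions and their resulting stochastic process}\label{sec:chain}
This section links $m$ independent tensors into one objective and shows that an algorithm must pay for them one at a time. Here $q\ge2$.

\subsection{Construction}
Write points as $(\y,\z)\in\R^d\times\R^d$, with $d\ge2m$. Let $(\vb_j,\bm W_j,\bm Y_j)$, $j\le m$, be independent copies of the objects in~\eqref{spike}. Let $\bm U=[\ub_1\cdots\ub_m]$ consist of the first $m$ columns of an independent Haar-distributed orthogonal matrix, and write $\wb:=\bm U^\top\z$. The coordinate $w_j$ records whether stage $j$ has been completed. The block $\y$ is reused at every stage, and $\ub_j$ stays invisible until $\y$ is correlated with $\vb_j$.

A standard net argument~\cite{Ver} gives a constant $C_W$ such that the event
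\[
\mathscr G:=\{\no{\bm W_j}\le C_W\sqrt d\ \text{ for all }j\le m\}
\]
has probability at least $1-me^{-d}$. Put $\beta:=2C_W/\alpha$, and define the homogeneous polynomials
\[
D_j(\y):=\lambda^{-1}\ip{\bm W_j}{\y^{\otimes q}}-\beta\no{\y}^q\,\bm1_{\{q\text{ even}\}},\qquad \kappa_j(\y):=\ip{\vb_j}{\y}^q+D_j(\y).
\]
On $\mathscr G$ we have
\begin{equation}\label{decoy}
|D_j(\y)|\le2\beta\no{\y}^q,\qquad\no{\nabla D_j(\y)}\le2q\beta\no{\y}^{q-1},\qquad D_j(\y)\le-\tfrac\beta2\no{\y}^q\ \text{ if $q$ is even}.
\end{equation}

Fix a nondecreasing $C^\infty$ function $\omega$ equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi:=1-\omega$, $\Omega(t):=\int_0^t\omega$, and $\varrho:=32\sqrt m$. With constants $K_1,K_2$, define
\begin{align*}
\psi(t)&:=K_1\int_0^{|t|}\omega(u)\chi(u/8)\,du,\qquad
g_j(\wb):=\chi(|w_j|/2)\;\chi\Bigl(3\sum_{l<j}\chi(|w_l|/4)^2\Bigr),\\
\Xi(\y,\wb)&:=\chi(\no{\y}/2)\sum_{j=1}^mg_j(\wb)\bigl[\kappa_j(\y)+w_j^2\,\omega(8\kappa_j(\y))\bigr],\qquad
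\Phi(\y,\wb):=\sum_{j=1}^m\psi(w_j)+\Xi(\y,\wb),\\
F(\y,\z)&:=K_2\,\Omega(\no{\y})+K_2\,m\,\Omega(\no{\z}/\varrho)-\chi\bigl(\no{\z}/(2\varrho)\bigr)\,\Phi(\y,\bm U^\top\z).
\end{align*}
A point is called \emph{unfinished} if $\no{\z}\ge2\varrho$ or $|w_m|\le1$. The next result shows that no such point is nearly optimal in its neighborhood.

\begin{lemma}\label{lem:land}
There are constants $K_1,K_2,\alpha_0\ge1$ and $m_0\ge4$ such that the following hold on $\mathscr G$ whenever $\alpha\ge\alpha_0$ and $m\ge m_0$.
\begin{itemize}
\item[(i)] $F$ is $C^\infty$, $F(\bm0)-\inf F\le Cm$, and $\no{\nabla^kF}\le C$ for each $k\ge2$.
\item[(ii)] Let $0<\delta\le c$. Assume that $q$ is odd and $\alpha\delta^{q-1}\ge C$, or that $q$ is even and $\alpha=\alpha_0$. Then within distance $\delta$ of every unfinished point there is a point where $F$ is smaller by at least $c\delta^q$.
\end{itemize}
\end{lemma}
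\begin{proof}
See Appendix~\ref{app:land}.
\end{proof}

\subsection{Stochastic process generated by an algorithm}
Define the \emph{price} $\mathfrak c$ of a call to be $(1+16^{-q}\lambda^2\bar\sigma^2)^{-1}$ for $\mathsf V_{\bar\sigma}$, $(d+1)^i$ for $\mathsf D_i$ with any $i\ge0$, and $(p+1)^q$ for $\mathsf S_p$.

\begin{proposition}\label{prop:chain}
Let $\alpha\ge\alpha_0$ and $m\ge m_0$. Let $N_0$ be a positive integer such that $N_0=1$ or $N_0\mathfrak c\le B$, and assume that $d\ge C(m+\alpha^2)\,p\log(2dN_0)$. If an algorithm applied to $F$ makes at most $mN_0/4$ calls, then with probability at least $3/4$ the event $\mathscr G$ occurs and the output is unfinished.
\end{proposition}

\begin{proof}
{\bf Part 1} {\it (What a query sees).} Let $F_j^+$ be $F$ with the outer sums in $\Xi$ and $\Phi$ restricted to indices at most $j$. It depends only on the data $(\ub_l,\vb_l,\bm W_l)$ of the stages $l\le j$. Let $F_j^-$ be $F$ with $\ub_j,\dots,\ub_m$ replaced by $\bm0$. Then
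\begin{equation}\label{affine}
F_j^-(\y,\z)=Q_0(\y,\z)+\lambda^{-1}Q_1(\y,\z)\ip{\bm Y_j}{\y^{\otimes q}},
\end{equation}
where $Q_0$ and $Q_1$ depend only on the stages $l<j$, $|Q_1|\le1$, and $Q_1=0$ for $\no{\y}\ge4$.

Near a point with $\no{\z}>4\varrho$ we have $F=F_j^+=F_j^-$. Near a point with $|w_l|<1$ for all $l\ge j$, the terms $\psi(w_l)$ with $l\ge j$ and the gates $g_l$ with $l>j$ vanish, and $\chi(|w_j|/2)=1$. So $F=F_j^+$ near such a point. If in addition $\no{\y}>4$ or $\kappa_j(\y)<1/8$, then $F=F_j^-$ near it as well.

For a given query, let $\cE$ and $\cE'$ be the linear spans of the $\y$-parts and the $\z$-parts of the queried points. Their dimensions are at most $p+1$. If
\begin{equation}\label{blind}
\no{\Pi_{\cE'}\ub_l}<1/(4\varrho)\qquad\text{for all }l\ge j,
\end{equation}
then $F$ and $F_j^+$ give the same answer. Suppose also that $\mathscr G$ occurs and $\no{\Pi_\cE\vb_j}<1/16$. For $\y\in\cE$ with $\no{\y}\le4$, \eqref{decoy} gives $\kappa_j(\y)\le4^{-q}+2\beta4^q<1/8$, because $\alpha_0$ is large. Then $F_j^-$ gives the same answer too.

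{\bf Part 2} {\it (An ideal run).} Count the output as one more query, and let the algorithm query $\bm0$ from then on. The ideal run consists of phases $j=1,\dots,m$. Phase $j$ ends with its first query satisfying $\no{\Pi_\cE\vb_j}\ge1/16$ or with its $N_0$th query, whichever comes first. That last query is answered from $F_j^+$, and the others are answered from $F_j^-$. The noise variables are those of the true run.

Call a phase \emph{short} if it has fewer than $N_0$ queries. We claim that each phase is short with probability at most $1/10$. This is trivial if $N_0=1$. Otherwise, condition on the data of the earlier stages, the algorithm's internal randomness, and the earlier noise. These determine the run before phase $j$ and are independent of $(\vb_j,\bm W_j)$. By~\eqref{affine}, an answer from $F_j^-$ can be computed from measurements of $\bm Y_j$:
\begin{itemize}
\item for $\mathsf V_{\bar\sigma}$, from one measurement with $\bm A=4^{-q}Q_1\y^{\otimes q}$ and $\varsigma=4^{-q}\lambda\bar\sigma$;
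\item for $\mathsf D_i$, from the at most $(d+1)^i$ partial derivatives of order at most $i$ of $\ip{\bm Y_j}{\y^{\otimes q}}$;
\item for $\mathsf S_p$, from the at most $(p+1)^q$ coordinates of the restriction of $\bm Y_j$ to $\cE$.
\end{itemize}
Answering $N_0$ consecutive queries from $F_j^-$ and listing their spaces $\cE$ is thus a strategy of cost at most $N_0\mathfrak c\le B$. It makes the same queries as the ideal run until the phase ends, so Lemma~\ref{lem:spike} proves the claim. By Markov's inequality, with probability at least $4/5$ fewer than $m/2$ phases are short. The $m$ phases then contain more than $mN_0/2\ge mN_0/4+1$ queries, and so they include the output.

{\bf Part 3} {\it (The two runs agree).} Given $\ub_1,\dots,\ub_{j-1}$, the queries of phase $j$ are independent of $\ub_j,\dots,\ub_m$. Each of the latter is uniform on the unit sphere of a subspace of dimension at least $d/2$. The spherical cap bound, applied to an orthonormal basis of $\cE'$, shows that a given inequality in~\eqref{blind} fails with probability at most $2(p+1)e^{-cd/(mp)}$. There are at most $m^2N_0$ such inequalities. By the assumption on $d$, with probability at least $19/20$ they all hold and $\mathscr G$ occurs. By Part~1 and induction, the true and ideal runs then coincide during the $m$ phases. If the output is made in one of these phases, then~\eqref{blind} with $l=m$ shows that it is unfinished. The total probability of failure is at most $1/5+1/20$.
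\end{proof}

\section{Lower complexity bounds in the unconstrained case}\label{sec:lower}
The main result follows by rescaling $F$. In this section $\X=\R^n$ and $\gamma:=(q-1)(2q+12)$. An algorithm \emph{succeeds on} a set $I$ of radii if, for every $f\in\mathcal F$, with probability at least $2/3$ its output is $(\epsilon,\delta)$-critical of order $q$ for some $\delta\in I$.

\begin{theorem}\label{thm:lower}
Let $q\ge3$ and $\theta\in(0,1]$, and consider one of the oracles $\mathsf V_\sigma$, $\mathsf D_i$ with $i\le q$, or $\mathsf S_p$. Assume that
\begin{equation}\label{regime}
T\ge C\qquad\text{and}\qquad n\ge C\,(T+\theta^{-2q})\,p\,\log(n+\sigma/\eta).
\end{equation}
Every algorithm that succeeds on $[\theta r,r]$ needs at least $c\,\theta^\gamma\,T\cN$ calls. If $q$ is even and~\eqref{regime} holds with $\theta=1$, then every algorithm that succeeds on $(0,r]$ needs at least $c\,T\cN$ calls.
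\end{theorem}

\begin{proof}
For even $q$ it is enough to prove the second statement, and we put $\theta=1$. Let $d:=\lfloor n/2\rfloor$, ignoring one variable if $n$ is odd. Let $C_1$ be the bound on $\no{\nabla^{q+1}F}$ in Lemma~\ref{lem:land}, and set
\[
f(\x):=\eta_*F(\x/h),\qquad h:=C_2r,\qquad\eta_*:=Lh^{q+1}/C_1,
\]
with $C_2$ a large constant. Thus $\eta_*$ is a constant multiple of $\eta$. Take $m:=\lfloor cT\rfloor\ge m_0$, with $c$ small enough that $f\in\mathcal F$ on $\mathscr G$. Take $\alpha:=\alpha_0$ for even $q$ and $\alpha:=C\theta^{1-q}$ for odd $q$.

For every allowed $\delta$, Lemma~\ref{lem:land}(ii) then applies with radius $\delta/h$. If $\x/h$ is unfinished, $f$ can be decreased within distance $\delta$ of $\x$ by
\[
c\,\eta_*(\delta/h)^q=(cC_2/C_1)\,\epsilon\delta^q\ge3\epsilon\delta^q .
\]
The error in~\eqref{taylor} is at most $\epsilon\delta^q$. So $\phi_f^\delta(\x)\ge2\epsilon\delta^q$, and $\x$ is not $(\epsilon,\delta)$-critical.

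A call for $f$ is equivalent to a call for $F$, with $\bar\sigma=\sigma/\eta_*$. For each of the three oracles, $\cN\mathfrak c\le Cd^q$, while~\eqref{budget} gives $B\ge c\theta^\gamma d^q$. Hence $N_0:=\max\{1,\lfloor c\theta^\gamma\cN\rfloor\}$ is admissible in Proposition~\ref{prop:chain}, whose condition on $d$ follows from~\eqref{regime}. If the algorithm makes at most $mN_0/4$ calls, then with probability at least $3/4$ the function $f$ lies in $\mathcal F$ and the algorithm fails. This is impossible for an algorithm that succeeds.
\end{proof}

By Lemma~\ref{lem:land}(i), the functions used here are $C^\infty$ and satisfy $\no{\nabla^kf}\le CLr^{q+1-k}$ for each $k\ge2$. Their gradients and Hessians therefore have Lipschitz constants independent of $n$, so the second-order results quoted in the introduction apply to them.

When $q$ is odd, $D_j$ takes both signs and may create shallow local minimizers. This is the reason for the parameter $\theta$. The next result removes it by adding a second, longer chain that rules out the small radii.

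\begin{theorem}\label{thm:odd}
Let $q\ge3$ be odd, $\varkappa:=1/(q^2+5q-5)$, and $C\le T\le\sqrt n$. Every algorithm that succeeds on $(0,r]$ needs at least $cTn^{1+\varkappa}$ calls to $\mathsf D_0$, and at least $cTn^{\varkappa}$ calls to $\mathsf D_i$ for $1\le i<q$.
\end{theorem}

\begin{proof}
Put $\theta:=n^{-\varkappa/2}$. Since $\varkappa=2/(\gamma+2)$, we have $\theta^\gamma n=\theta^{-2}=n^\varkappa$. Split the variables into two nearly equal groups, and let $f(\x',\x''):=f_1(\x')+f_2(\x'')$ with independent summands.

Let $f_1$ be the random function in the preceding proof, built with $\theta$ and $\Delta/2$. Condition~\eqref{regime} holds because $T\le\sqrt n$, $q\varkappa<1/2$, and $n$ is large. With at most $cTn^{q-i-1+\varkappa}$ calls, with probability at least $3/4$ the event $\mathscr G$ for $f_1$ occurs and the output is critical for $f_1$ at no radius in $[\theta r,r]$.

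Let $\tilde F$ be the function of Section~\ref{sec:chain} for order $2$, with $\alpha=\alpha_0$ and $m=\lfloor cT\theta^{-2}\rfloor$. Let $C_1$ bound $\no{\nabla^{q+1}\tilde F}$, and set
\[
f_2(\x''):=C_1^{-1}Lh^{q+1}\tilde F(\x''/h),\qquad h:=C_2\,r\,\theta^{(q-2)/(q-1)} .
\]
Since $(q+1)(q-2)/(q-1)\ge2$, on its event $\mathscr G$ the gap of $f_2$ is at most $Cm\eta\theta^2\le\Delta/2$. Let $\delta\le\theta r$. For $C_2$ large, Lemma~\ref{lem:land}(ii) shows that within distance $\delta$ of an unfinished point, $f_2$ decreases by
\[
cLh^{q-1}\delta^2\ge3Lr(\theta r)^{q-2}\delta^2\ge3\epsilon\delta^q .
\]
Such a point is critical of order $q$ for $f_2$ at no radius in $(0,\theta r]$. As $m\le n^{1/2+\varkappa}$, Proposition~\ref{prop:chain} applies with $N_0=\lfloor cn\rfloor$ if $i=0$ and with $N_0=1$ if $i\ge1$.

An algorithm for $f$ is an algorithm for either summand, with the other one treated as internal randomness. If it makes fewer calls than stated, both conclusions hold together with probability at least $1/2$. In that case $f\in\mathcal F$, and the algorithm fails because $\phi_f^\delta\ge\max\{\phi_{f_1}^\delta,\phi_{f_2}^\delta\}$. This contradicts success with probability $2/3$.
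\end{proof}

\section{Matching upper bounds on closed feasible sets}\label{sec:upper}
This section shows that Theorem~\ref{thm:lower} is attained by a fixed-radius version of the trust-region scheme of~\cite{CGT1}. The work lies in estimating the Taylor polynomial from noisy values without losing powers of $n$.

\begin{lemma}\label{lem:model}
Let $f\in\mathcal F$, $\x\in\R^n$, and $t\ge1$. A polynomial $\hat P$ of degree at most $q$ with
\begin{equation}\label{accurate}
|\hat P(\s)-P_f(\x,\s)|\le\eta/8\qquad\text{for all }\no{\s}\le r
\end{equation}
can be computed from $C\cN$ calls to $\mathsf D_i$, $i\le q$, or to $\mathsf S_p$. With probability at least $1-e^{-t}$, it can be computed from $Cn^q\bigl(t+(n+t)\sigma^2/\eta^2\bigr)$ calls to $\mathsf V_\sigma$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:model}.
\end{proof}

\begin{center}
\fbox{\parbox{0.92\linewidth}{
{\bf Algorithm 1:} Full-model search\\[2pt]
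{\bf [0] Initialization.} Set $\x_0\gets\bm0$ and $k\gets0$.\\
{\bf [1] Model.} Compute $\hat P$ at $\x_k$ by Lemma~\ref{lem:model}, with $t=\log(12T)$.\\
{\bf [2] Step.} Let $\s_k$ minimize $\hat P$ over $\{\s:\no{\s}\le r,\ \x_k+\s\in\X\}$.\\
{\bf [3] Termination.} If $\hat P(\bm0)-\hat P(\s_k)\le3\eta/4$ or $k=\lfloor3T\rfloor$, return $\x_k$.\\
\hspace*{6mm}Otherwise set $\x_{k+1}\gets\x_k+\s_k$ and $k\gets k+1$, and go to {\bf [1]}.}}
\end{center}

\begin{theorem}\label{thm:upper}
Let $q\ge3$, $T\ge1$, and $f\in\mathcal F$, and let $\X$ be closed with $\bm0\in\X$. With $\mathsf D_i$, $i\le q$, or with $\mathsf S_p$, Algorithm~1 returns an $(\epsilon,r)$-critical point of order $q$ after at most $CT\cN$ calls. With $\mathsf V_\sigma$ it does so with probability at least $2/3$, after at most
\[
CTn^q\Bigl(\log(2T)+(n+\log T)\,\sigma^2/\eta^2\Bigr)\quad\text{calls.}
\]
\end{theorem}

\begin{proof}
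At most $4T$ models are built, which gives the counts. All of them satisfy~\eqref{accurate} with probability at least $1-4Te^{-t}=2/3$, and surely for the exact oracles. Assume that they do. If the first test in Step~[3] holds, then $\phi_f^r(\x_k)\le3\eta/4+\eta/4=\eta$. If it fails, then~\eqref{taylor} gives $f(\x_k)-f(\x_k+\s_k)>\eta/2-\eta/24>\eta/3$. Since $f(\bm0)-\inf f\le T\eta$, it cannot fail for all $k\le\lfloor3T\rfloor$.
\end{proof}

Under~\eqref{regime} with $\theta=1$, Theorems~\ref{thm:lower} and~\ref{thm:upper} agree up to constants for $\mathsf D_i$ and $\mathsf S_p$. They also agree for $\mathsf V_\sigma$ when $\sigma=0$ or $n\sigma^2\ge\eta^2\log T$. In the latter case the optimal number of samples is
\[
\Theta\bigl(n^{q+1}\sigma^2\Delta L^{3q}\epsilon^{-3(q+1)}\bigr).
\]

\section{Discussion}\label{sec:disc}
The change between orders two and three comes from Part~3 of the proof of Lemma~\ref{lem:spike}. An overlap $R$ has prior log-probability of order $-dR^2$, and the data can repay only order $\alpha^2d|R|^q$. For $q=2$ the two terms are comparable, and the power method can amplify a small correlation. For $q\ge3$ the first term dominates at small overlaps, however the measurements are chosen.

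Three limitations should be noted. For odd $q$ with an unrestricted small radius, Theorems~\ref{thm:odd} and~\ref{thm:upper} leave the exponent of $n$ undetermined. The lower bounds need $n$ to exceed $T$ by a logarithmic factor, so they do not describe the limit $\epsilon\to0$ in fixed dimension. Finally, the optimality of Algorithm~1 concerns evaluations only. It minimizes a polynomial globally at each step, and it may evaluate $f$ outside $\X$.

\appendix
\section{Proof of Lemma~\ref{lem:land}}\label{app:land}
\begin{proof}
{\bf Part 1} {\it (Derivative bounds).} Near any $\wb$, the only gate that can be nonzero is $g_j$ for the first index $j$ with $|w_j|\le4$. Its second factor is the composition of the coordinatewise map $\wb\mapsto(\chi(|w_l|/4))_{l<j}$ with a compactly supported radial function. The derivatives of both maps are bounded independently of the dimension. On $\mathscr G$, the polynomial $\kappa_j$ and its derivatives are bounded for $\no{\y}\le4$. Hence $\Xi$ and each of its derivatives are bounded by constants that do not involve $K_1$ or $K_2$.

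Let $C_0$ bound $\no{\nabla\Xi}$, and put $K_1:=C_0+3$. Then $|\Phi|\le Cm$, $\no{\nabla\Phi}\le C\sqrt m$, and $\no{\nabla^k\Phi}\le C$ for $k\ge2$. For $k\ge1$, the $k$th derivatives of $\chi(\no{\z}/(2\varrho))$ and $\Omega(\no{\z}/\varrho)$ have norm at most $Cm^{-k/2}$. The Leibniz rule gives the derivative bounds in~(i). The bound on the gap follows from $F(\bm0)=0$ and $F\ge-Cm$.

{\bf Part 2} {\it (Points with a small gradient).} Fix an unfinished point. If $\no{\nabla F}\ge1$ there, a gradient step of length $\delta\le c$ decreases $F$ by at least $\delta/2$. So assume that $\no{\nabla F}<1$.

For $\no{\y}\ge2$, the derivative of $F$ along $\y/\no{\y}$ is at least $K_2-C_0$. For $\no{\z}\ge2\varrho$, its derivative along $\z/\no{\z}$ is at least $(K_2/32-C)\sqrt m$, with $C$ independent of $K_2$. Choose $K_2$ so that both exceed $1$. Then $\no{\y}<2$ and $\no{\z}<2\varrho$, and therefore $|w_m|\le1$.

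Now $\nabla_{\z}F=\nu\z-\bm U\nabla_{\wb}\Phi$, where $\nu\z$, with $\nu\ge0$, is the gradient of $K_2m\Omega(\no{\z}/\varrho)$. Let $\bar{\z}:=\sum_{|w_l|\le16}w_l\ub_l$. Since $\partial\Phi/\partial w_l=0$ when $|w_l|>16$, we have $\ip{\nabla_{\z}F}{\z-\bar{\z}}=\nu\no{\z-\bar{\z}}^2$. If $\nu>0$, then $\no{\z}\ge\varrho\ge2\no{\bar{\z}}$, so $\no{\z-\bar{\z}}\ge\no{\z}/2$. In all cases,
\[
\nu\no{\z}<2,\qquad\nu<1/16,\qquad\no{\nabla_{\wb}\Phi}<3 .
\]
If some $|w_l|$ were in $[2,8]$, we would have $|\partial\Phi/\partial w_l|\ge K_1-C_0=3$. So none is. Let $j$ be the first index with $|w_j|<2$. Near $\wb$, the gate $g_j$ equals $1$ and the others vanish.

{\bf Case 1:} $\kappa_j(\y)\ge1/4$. Along $\ub_j$, the second derivative of $-\Phi$ is $-\psi''(w_j)-2\le-2$. That of $K_2m\Omega(\no{\z}/\varrho)$ is at most $\nu+Cw_j^2/\varrho^2\le1$, for $m_0$ large. So one of the steps $\pm\delta\ub_j$ decreases $F$ by at least $\delta^2/2-C\delta^3\ge\delta^2/4$.

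{\bf Case 2:} $\kappa_j(\y)<1/4$. The map $\kappa\mapsto\kappa+w_j^2\omega(8\kappa)$ has slope at least $1$. It therefore suffices to find $\y'$ with
\[
\no{\y'-\y}\le\delta,\qquad\no{\y'}\le\max\{\no{\y},1\},\qquad\kappa_j(\y')\ge\kappa_j(\y)+c\delta^q,
\]
where the second condition ensures that $\Omega(\no{\y'})\le\Omega(\no{\y})$ and $\no{\y'}<2$. Put $a:=\ip{\vb_j}{\y}$. If $q$ is even, change the sign of $\vb_j$ if necessary so that $a\ge0$. By~\eqref{decoy}, $a^q\le1/2$ for $\alpha_0$ large. Let $t:=\delta/3$ and $\y_t:=(1-t)\y+t\vb_j$. This point meets the first two conditions, and $a_t:=\ip{\vb_j}{\y_t}\ge a+c_1t$ with $c_1:=1-2^{-1/q}$.

If $q$ is odd, then $a_t^q-a^q\ge2^{1-q}(c_1t)^q$, while $|D_j(\y_t)-D_j(\y)|\le Ct/\alpha$ by~\eqref{decoy}. So $\y'=\y_t$ works when $\alpha\delta^{q-1}\ge C$.

If $q$ is even, then
\[
a_t^q-a^q\ge c_1^q\,t\,(a+t)^{q-1},\qquad|D_j(\y_t)-D_j(\y)|\le6q\beta\,t\,(\no{\y}+t)^{q-1}.
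\]
Let $\Lambda:=(4/\beta)^{1/q}$, and take $\alpha_0$ so large that $\Lambda\ge48q/c_1^q$. If $\no{\y}+t\le\Lambda(a+t)$, the second right-hand side is at most half of the first, and $\y'=\y_t$ works. Otherwise $\no{\y}>t$ and $\no{\y}>\Lambda a$, so~\eqref{decoy} gives $\kappa_j(\y)\le-\beta\no{\y}^q/4$. By homogeneity, $\y':=(1-t/\no{\y})\y$ increases $\kappa_j$ by at least $|\kappa_j(\y)|\,t/\no{\y}\ge\beta t^q/4$. As $\alpha=\alpha_0$, the number $\beta$ is a constant.
\end{proof}

\section{Proof of Lemma~\ref{lem:model}}\label{app:model}
\begin{proof}
{\bf Part 1} {\it (Exact oracles).} For $\mathsf D_i$, query the at most $(n+1)^{q-i}$ points $\x+h\bm k$, where $\bm k$ has nonnegative integer entries with sum at most $q-i$. These points are unisolvent for polynomials of degree $q-i$. At these points $\nabla^if$ differs from the $i$th derivative of the Taylor polynomial by at most $CLh^{q-i+1}$. Interpolation therefore gives the Taylor coefficients of orders $i,\dots,q$ with error at most $Lh$ times a number depending only on $n$ and $q$. The lower orders are returned exactly, so a small $h$ gives~\eqref{accurate}.

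For $\mathsf S_p$ with $p<q$, use function values. If $p\ge q$, split the coordinates into at most $Cn/p$ blocks of size at most $p/q$, and query the subspaces through $\x$ spanned by at most $q$ blocks. These reveal every partial derivative of order at most $q$.

{\bf Part 2} {\it (Gaussian projection).} For $\mathsf V_\sigma$, let $h:=cr$, with $c$ fixed at the end. Put $b:=Lh^{q+1}$ and $e_*^2:=b^2/n+\sigma^2$. Write $g(\s):=f(\x+h\s)=P_0(\s)+\rho(\s)$, where $P_0(\s):=P_f(\x,h\s)$. Then $\no{\nabla^k\rho(\s)}\le b\no{\s}^{q+1-k}$ for $0\le k\le q$.

Let $\z\sim N(\bm0,\bm I/n)$; norms of functions refer to this law. Let $\Pi$ be the orthogonal projection onto the polynomials of degree at most $q$, and let $K$ be its kernel. We use hypercontractivity~\cite{Jan}, $\no{P}_4\le3^{q/2}\no{P}_2$ for such polynomials, and the Gaussian Poincar\'e inequality in $L^4$, $\no{\rho-\E\rho}_4\le Cn^{-1/2}(\E\no{\nabla\rho(\z)}^4)^{1/4}$. In terms of the Hermite tensors $\bm H_k(\s):=\E(\s+\mathrm i\z)^{\otimes k}$,
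\[
\Pi\rho(\s)=\sum_{k=0}^q\frac1{k!}\ip{\E\nabla^k\rho(\z)}{\bm H_k(\s)},\qquad K(\s,\s)=\sum_{k=0}^q\frac{n^k}{k!}\no{\bm H_k(\s)}_F^2 .
\]
Each tensor $\E\nabla^k\rho(\z)$ has operator norm at most $Cb$, and the moments of $\no{\z}$ are bounded uniformly in $n$. Together with the two inequalities just quoted, this gives
\begin{equation}\label{hermite}
\sup_{\no{\s}\le1}|\Pi g(\s)-P_0(\s)|\le Cb,\qquad K(\s,\s)\le Cn^q(1+\no{\s})^{2q},\qquad\no{g-\Pi g}_4\le Cb/\sqrt n .
\end{equation}

{\bf Part 3} {\it (A preliminary fit).} Fit a polynomial by least squares to noisy values of $g$ at $N=Cn^q$ independent copies $\z_l$ of $\z$. We use the following result of Oliveira~\cite{Oli}. If an isotropic random vector in $\R^D$ has one-dimensional marginals with fourth moments at most $H$, then the empirical second-moment matrix of $C_HD$ or more independent copies is at least $\bm I/2$ with probability at least $0.95$. By hypercontractivity this applies, with $H=9^q$, to the Gram matrix of an orthonormal polynomial basis.

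On that event, the $L^2$ distance from the fit to $\Pi g$ is at most $2\no{N^{-1}\sum_l\varepsilon_lK(\z_l,\cdot)}_2$, where $\varepsilon_l$ is the $l$th observation minus $\Pi g(\z_l)$. The summands are independent and centered. By~\eqref{hermite}, their mean squared norm is $\E[\varepsilon_l^2K(\z_l,\z_l)]\le Cn^qe_*^2$. So the fit is within $Ce_*$ of $\Pi g$ with probability at least $0.9$.

Make $Ct$ independent fits. With probability at least $1-e^{-t}/2$, more than half of them are this close. Among the balls centered at a fit that contain more than half of the fits, take a smallest one, and call its center $P_1$. The triangle inequality gives $\no{P_1-\Pi g}_2\le Ce_*$, and hence $\no{g-P_1}_4\le Ce_*$.

{\bf Part 4} {\it (Uniform correction).} Let $\mathcal M$ be a $1/(2q^2)$-net of the unit ball with at most $e^{Cn}$ points. Let $\tilde g$ be a fresh noisy value of $g(\z)$. For $\s\in\mathcal M$, the variable $P_1(\s)+K(\s,\z)(\tilde g-P_1(\z))$ has mean $\Pi g(\s)$ and variance at most
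\[
\no{K(\s,\cdot)}_4^2\,\no{g-P_1}_4^2+\sigma^2K(\s,\s)\le Cn^qe_*^2 .
\]
Take the median of $C(n+t)$ averages of $\lceil Cn^qe_*^2/b^2\rceil$ samples each~\cite{NY}, using the same samples for all $\s$. By the Chebyshev and Hoeffding inequalities and a union bound, with probability at least $1-e^{-t}/2$ all these medians are within $b$ of $\Pi g(\s)$. By~\eqref{hermite} they are then within $Cb$ of $P_0(\s)$.

Let $P_2$ be a polynomial of degree at most $q$ that minimizes the largest deviation from the medians. Then $|P_2-P_0|\le Cb$ on $\mathcal M$. Kellogg's inequality~\cite{Kel} states that $\sup\no{\nabla P}\le q^2\sup|P|$ on the unit ball for polynomials of degree at most $q$. It extends the bound to the whole ball at the cost of a factor two. Chebyshev's growth inequality, applied on lines through the origin, then gives
\[
|P_2(\s)-P_0(\s)|\le Cb\,(2r/h)^q=2^qC\,(h/r)\,\eta\qquad\text{for }\no{\s}\le r/h .
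\]
The constant $C$ does not depend on $h$. So $\hat P(\s):=P_2(\s/h)$ satisfies~\eqref{accurate} once $h/r$ is a small enough constant. Then $b$ is a constant multiple of $\eta$, and the number of calls is at most
\[
Ctn^q+C(n+t)\bigl(n^{q-1}+n^q\sigma^2/\eta^2\bigr)\le Cn^q\bigl(t+(n+t)\sigma^2/\eta^2\bigr).\qedhere
\]
\end{proof}

\end{document}
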